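# A Static Link Nonlinearity Accelerates Anytime-Feasible Resource Allocation over Balanced Digraphs to the Singular-Value Gap, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper asks how fast the anytime-feasible Laplacian-gradient protocol can be when its link nonlinearity is chosen by the designer. The network is a fixed, strongly connected, weight-balanced digraph of $n$ agents. The scalar costs are strongly convex with bounded, Lipschitz second derivatives, and the initial spread of the marginal costs is normalized to one. We construct an odd, increasing, Lipschitz map, independent of the network, with which the protocol reaches root-mean-square accuracy $\varepsilon$ in $O(\sigma^{-1}\log n\,\log^2(1/\varepsilon))$ iterations. The constant depends only on the bounds on the costs. Here $\sigma$ is the smallest nonzero singular value of the Laplacian, which can be of the order of the square root of the algebraic connectivity. No memory or extra message is used, and every iterate is feasible. On the directed cycle the time is $O(n\log^2(1/\varepsilon))$, whereas linear links need $\Omega(n^2\log(1/\varepsilon))$ iterations under every step-size sequence. Two converse results are proved for quadratic costs. On every network, every sign-preserving map whose gain is within the step-size normalization needs $\Omega(1/\sigma)$ iterations when $\varepsilon\le 1/(3n)$. On the directed cycle, the best order-preserving map halves the residual, at all accuracies down to $\varepsilon$, in $\Theta(\min\{n\log(1/\varepsilon),n^2\})$ iterations.

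**INDEX TERMS** Acceleration, anytime feasibility, balanced digraphs, link nonlinearity, singular-value gap.

## I. INTRODUCTION

In Laplacian-gradient resource allocation, agents share a fixed amount of a resource by comparing marginal costs with their neighbors. Each agent stores only its own allocation, and supply equals demand at every iteration. The drawback is slow convergence: on a ring of $n$ agents, the linear protocol needs order $n^2$ iterations.

Doostmohammadian et al. [1] study this protocol over weight-balanced digraphs when each transmitted marginal cost passes through a common nonlinear map $g$. Feasibility is preserved for every such map, so $g$ can be treated as a design variable. They suggest that nonlinearities can speed up convergence, although their rate bound only worsens as $g$ departs from linearity. This paper determines, up to logarithmic factors, what the best choice of $g$ achieves on each network. The gain is at most logarithmic on undirected networks, and it can be quadratic on directed ones.

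### A. RELATED LITERATURE

Linear Laplacian-gradient methods are analyzed in [2], [3], and a quadratic bound in $n$ is given in [4]. Signum-type nonlinearities are proposed for undirected networks in [5], where the speed-up is illustrated by simulation and the discrete-time protocol may leave a steady-state residual. Consensus through power means is studied in [6]. Olshevsky and Tsitsiklis [7] ask whether nonlinear updates of a single scalar state can beat quadratic time. They prove that differentiable updates cannot do so on the undirected line. The established ways to accelerate enlarge the state, through momentum [8], [9] or lifting [10]. We keep the scalar state and the protocol of [1].

Chatterjee [11] shows that the smallest nonzero singular value of a Markov generator governs the convergence of *time averages*, which can be much faster than mixing. Here the same quantity governs the *current iterate* of a memoryless nonlinear protocol.

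The mechanism comes from scalar conservation laws, whose periodic solutions decay when the flux is nonlinear [12]. We use the discrete entropy inequality of Crandall and Majda [13]. Our main estimate is a digraph counterpart of the compensated-compactness and interaction identities in [14], [15]. The map $g$ is a weighted Takagi-type function [16]. One lower bound uses the slope-increment argument from the affine approximation of Lipschitz functions [17].

### B. MAIN CONTRIBUTIONS

Under Assumptions 1–3 below, we prove the following.

(i) An explicit sector-bounded map, chosen without knowledge of the network, gives convergence time $O(\sigma^{-1}\log n\,\log^2(1/\varepsilon))$ on every fixed, strongly connected, balanced digraph. The costs may be heterogeneous and non-quadratic. The iterates are feasible, the total cost never increases, and the limit is the exact optimizer (Lemma 2, Theorem 1, Corollary 1).

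(ii) The dependence on $\sigma$ is optimal on each individual network, up to these logarithms. The lower bound holds for $\varepsilon\le1/(3n)$ and all sign-preserving maps of normalized gain, including saturations and logarithmic quantizers (Theorem 2).

(iii) On the directed cycle with identical quadratic costs, we determine the best halving time over all order-preserving maps, within constant factors (Theorem 3). The logarithm in our contraction rate is therefore necessary in that class.

To our knowledge, no earlier published result gives a polynomial speed-up in network size for this protocol through its link nonlinearity.

### C. PAPER ORGANIZATION

Section II sets up the model. Section III constructs the nonlinearity and proves its rate. Section IV gives the lower bounds, Section V treats examples and time-delays, and Section VI concludes.

## II. PROBLEM STATEMENT

*General Notation:* $\mathbf 1$ is the all-ones vector and $E=\mathbf 1\mathbf 1^\top/n$. The symbol $\|\cdot\|_r$ denotes the $r$-norm or its induced matrix norm. Vector inequalities, the maximum $\vee$ and the positive part $(\cdot)_+$ act entrywise. We write $\Delta y(k)=y(k+1)-y(k)$ and omit $k$ when it is clear. The letter $C$ denotes positive constants that depend only on the condition number $\kappa$ below and may change between occurrences.

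A group of $n\ge2$ agents solves

$$\min_{x\in\mathbb R^n}\ F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \mathbf 1^\top x=b. \tag{1}$$

We call $p_i=f_i'(x_i)$ the *price* of agent $i$.

*Assumption 1:* Each $f_i:\mathbb R\to\mathbb R$ satisfies $1/\kappa\le f_i''\le1$, and $f_i''$ is $M$-Lipschitz.

Let $X_i=(f_i')^{-1}$, $X(z)=[X_1(z);\dots;X_n(z)]$ and $K=\kappa^2M$. Then

$$1\le X_i'\le\kappa,\qquad |\log X_i'(z)-\log X_i'(z')|\le K|z-z'|. \tag{2}$$

Quadratic costs have $K=0$. The optimizer is $x^*=X(\psi)$, where $\psi$ is the unique solution of $\mathbf 1^\top X(\psi)=b$.

The network has weights $W_{ij}\ge0$ with $W_{ii}=0$, and Laplacian $(Ly)_i=\sum_jW_{ij}(y_i-y_j)$. The step size is absorbed into the weights.

*Assumption 2:* The network is fixed and strongly connected, and $\sum_jW_{ij}=\sum_jW_{ji}\le1/3$ for all $i$.

*Assumption 3:* $\mathbf 1^\top x(0)=b$ and $\max_ip_i(0)-\min_ip_i(0)\le1$.

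The unit bounds in Assumptions 1 and 3 fix the units of resource and price. Choosing these units requires upper bounds on the curvature and on the initial price spread, and $K$ is measured in them.

The protocol is that of [1, Eq. (14)]:

$$x(k+1)=x(k)-L\varphi(k),\qquad \varphi_i(k)=g(p_i(k)). \tag{3}$$

Define $\overline F(k)=F(x(k))-F(x^*)$ and $V(k)=\sum_i(p_i(k)-\psi)^2$. An iterate has *accuracy* $\varepsilon$ if $\overline F\le n\varepsilon^2$. By strong convexity, this implies $\|x-x^*\|_2/\sqrt n\le\sqrt{2\kappa}\,\varepsilon$.

### A. PRELIMINARY DEFINITIONS AND LEMMAS

Let $L_s=(L+L^\top)/2$, with smallest nonzero eigenvalue $\lambda_2$. Weight balance gives

$$\mathcal D(y):=y^\top Ly=\tfrac12\sum_{i,j}W_{ij}(y_i-y_j)^2 .$$

The pseudoinverse $L^\dagger$ satisfies $LL^\dagger=L^\dagger L=I-E$.

*Definition 1:* The *singular-value gap* $\sigma$ is the smallest nonzero singular value of $L$. We also set $H=\max\{\|L^\dagger\|_1,\|L^\dagger\|_\infty\}$.

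*Lemma 1:* Under Assumption 2,

$$\|Ly\|_2^2\le\tfrac23\mathcal D(y),\qquad \lambda_2\le\sigma\le\sqrt{\lambda_2}, \tag{4}$$

$$1\le\frac1\sigma\le H\le\frac{2\log_2n+4}{\sigma},\qquad \|L^\dagger\|_1\ge\frac1{16\sigma}. \tag{5}$$

*Proof:* Cauchy–Schwarz in each row gives the first bound in (4). Together with $\mathcal D(y)\le\|y\|_2\|Ly\|_2$, it gives the other two (cf. [11, Thm. 1.3]). The inequality $\|A\|_2^2\le\|A\|_1\|A\|_\infty$ yields $\sigma\le2/3$ and $1/\sigma\le H$.

Let $R=(I+L/\sigma)^{-1}$. It is a convex combination of powers of the doubly stochastic matrix $I-L$, so it is doubly stochastic. For $y\perp\mathbf 1$ we have $\|(I+L/\sigma)y\|_2^2\ge2\|y\|_2^2$. Hence $\|R^r-E\|_2\le2^{-r/2}$, and the $1$- and $\infty$-norms of $R^r-E$ are at most $\min\{2,\sqrt n\,2^{-r/2}\}$. Since $LR=\sigma(I-R)$,

$$L^\dagger=\sigma^{-1}\sum_{r\ge1}(R^r-E).$$

Summing the norms proves the upper bound on $H$.

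Finally, $R-E=\sigma L^\dagger(I-R)$, so $\|R-E\|_2^2\le2\|R-E\|_1\le4\sigma\|L^\dagger\|_1$. Take a unit vector $y\perp\mathbf 1$ with $\|Ly\|_2=\sigma$. Then $R-E$ maps $(I+L/\sigma)y$, whose norm is at most 2, to $y$. Thus $\|R-E\|_2\ge1/2$, which proves the last bound. ■

*Definition 2:* A map $g$ is *order-preserving* if it is nondecreasing and 3-Lipschitz.

For such a map, the update $\Phi:x(k)\mapsto x(k+1)$ is nondecreasing in every coordinate, because $f_i''\le1$ and $\sum_jW_{ij}\le1/3$.

## III. PROPOSED MULTISCALE NONLINEAR SOLUTION

We first give the intuition. On a directed network, a surplus can circulate for a long time without meeting a deficit, since under linear links both travel at the same speed. The speed at price $z$ is proportional to the slope of $g$ there, so a kink in $g$ makes them collide. The optimal price is unknown, and so kinks are needed at all locations and all scales.

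Choose $\beta_1\ge\beta_2\ge\dots>0$ with $\sum_\nu\beta_\nu\le1/2$, and set

$$g(p)=p+\operatorname{sgn}(p)\sum_{\nu\ge1}\beta_\nu4^{-\nu}\operatorname{dist}(4^\nu p,\mathbb Z). \tag{6}$$

This map is odd, and its difference quotients lie in $[1/2,3/2]$. It is therefore order-preserving and satisfies the sector condition of [1, Assumption 3].

### A. PROOF OF FEASIBILITY AND CONVERGENCE

For a price $z$, define $a^z=(x-X(z))_+$ and $q^z=(\varphi-g(z)\mathbf 1)_+$.

*Lemma 2 (Feasibility & Descent):* Let Assumptions 1–3 hold and let $g$ be order-preserving.

i) Every iterate is feasible. The intervals $[\min_ip_i(k),\max_ip_i(k)]$ are nested and contain $\psi$.

ii) For each $z$, we have $\Delta a^z=-Lq^z-r^z$, where $r^z(k)\ge0$ and

$$\sum_{k\ge0}\|r^z(k)\|_1\le\kappa\min\Big\{\sum_i(p_i(0)-z)_+,\ \sum_i(z-p_i(0))_+\Big\}. \tag{7}$$

iii) $\overline F(k)$ is nonincreasing, and $V/2\le\overline F\le\kappa V/2$.

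iv) For the map (6), $\sum_{k\ge0}\mathcal D(\varphi(k))\le\frac32\kappa V(0)$ and $x(k)\to x^*$.

*Proof:* i) Feasibility follows from $\mathbf 1^\top L=0$. Every $X(z)$ is a fixed point of the monotone map $\Phi$, so the intervals are nested. They contain $\psi$ because $\sum_iX_i(p_i)=\sum_iX_i(\psi)$.

ii) As in [13], monotonicity gives

$$X(z)+a^z-Lq^z=\Phi(x\vee X(z))\ge\Phi(x)\vee X(z)=X(z)+a^z(k+1).$$

Thus $r^z\ge0$, and $\|r^z\|_1$ is the one-step decrease of $\|(x-X(z))_+\|_1$. By feasibility, it is also the decrease of $\|(X(z)-x)_+\|_1$. Telescoping and (2) give (7).

iii) Feasibility and integration by parts give

$$\overline F=\sum_i\int_\psi^{p_i}(z-\psi)X_i'(z)\,dz=\int_\psi^\infty\|(x-X(z))_+\|_1dz+\int_{-\infty}^\psi\|(X(z)-x)_+\|_1dz .$$

The first expression gives the comparison with $V$. The second is nonincreasing by ii).

iv) Let $U(x)=\sum_i\int_{x_i^*}^{x_i}(g(f_i'(s))-g(\psi))\,ds$. Then $0\le U\le\frac34\kappa V$, and $\nabla U=\varphi-g(\psi)\mathbf 1$ is $\frac32$-Lipschitz. By (4),

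$$\Delta U\le-\mathcal D(\varphi)+\tfrac34\|L\varphi\|_2^2\le-\tfrac12\mathcal D(\varphi).$$

Summing proves the bound. In particular the price spread tends to zero, and i) gives convergence. ■

### B. INTERACTION ACROSS A KINK

A *band of level* $\nu$ is an interval $[z-\ell,z+\ell]$, where $\ell=4^{-\nu}/2$ and $z$ is an odd multiple of $4^{-\nu}$. Fix such a band, and write $\beta=\beta_\nu$ and $\chi=\operatorname{sgn}z$.

*Lemma 3:* For the map (6), there is $s\in[1/2,3/2]$ such that

$$\beta|t|\le\chi\,\big(g(z+t)-g(z)-st\big)\le2\beta\ell\qquad\text{for }|t|\le\ell. \tag{8}$$

*Proof:* The sign of $p$ is constant on the band. The terms of (6) with index below $\nu$ have breakpoints only at even multiples of $4^{-\nu}$. Together with $p$, they form an affine function on the band, and we let $s$ be its slope. The term of index $\nu$ equals $\chi\beta|t|$. The later terms vanish at $z$, have sign $\chi$, and sum to at most $\beta\ell/3$ in absolute value. ■

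We now isolate the resource on the two sides of the kink. Define

$$t_i^\pm=\min\{(\pm(p_i-z))_+,\ell\},$$

$$\rho_i^\pm=\pm\big(X_i(z\pm t_i^\pm)-X_i(z)\big),\qquad J_i^\pm=\pm\big(g(z\pm t_i^\pm)-g(z)\big).$$

These vectors are nonnegative, and *every $+$ vector has support disjoint from every $-$ vector*. Let

$$n^\pm=\#\{i:t_i^\pm=\ell\},\qquad N^\pm=\#\{i:t_i^\pm>0\}.$$

Up to a time-independent vector, $\rho^\pm$ equals $a^z-a^{z\pm\ell}$. Up to a multiple of $\mathbf 1$, $J^\pm$ equals $q^z-q^{z\pm\ell}$. Lemma 2 therefore gives

$$\Delta\rho^\pm=-LJ^\pm+e^\pm,\qquad e^\pm=r^{z\pm\ell}-r^z. \tag{9}$$

The *dissipation* of the band is

$$\mathcal E=\mathcal D(J^+)+\mathcal D(J^-)+\ell\|e^+\|_1+\ell\|e^-\|_1 .$$

The next lemma says that many agents cannot remain on both sides of a band without causing dissipation.

*Lemma 4 (Interaction):* Let Assumptions 1–3 hold, let $g$ be given by (6), and suppose $K4^{-\nu}\le\beta/2$. Let $N$ be either $N^+$ or $N^-$. For every integer $T\ge1$ and every $\delta\in(0,1]$,

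$$\sum_{k<T}\frac{n^+n^-}{n}\le\delta\sum_{k<T}N+\frac{CH}{\delta\beta\ell^2}\Big(\ell^2N(0)+\ell^2N(T)+\sum_{k<T}\mathcal E\Big). \tag{10}$$

*Proof:* We first take $N=N^+$.

*Step 1: A potential.* Put $c_i=X_i'(z)$ and $\pi=c/(\mathbf 1^\top c)$. Since $K\ell\le\beta/4\le1/8$, (2) implies

$$|\rho_i^\pm-c_it_i^\pm|\le\tfrac\beta3c_it_i^\pm. \tag{11}$$

Let $\Gamma=(I-\mathbf 1\pi^\top)L^\dagger(I-\pi\mathbf 1^\top)$. Direct multiplication gives

$$\Gamma L=I-\mathbf 1\pi^\top,\qquad L\Gamma=I-\pi\mathbf 1^\top,\qquad \pi^\top\Gamma=0 .$$

Since $\pi_i\le\kappa/n$, we have $\|\Gamma\|_r\le CH$ for $r=1,2,\infty$. Set $y=\Gamma\rho^+$. Then $c^\top y=0$ and, by (9),

$$Ly=\rho^+-(\mathbf 1^\top\rho^+)\pi,\qquad \Delta y=-J^++(\pi^\top J^+)\mathbf 1+\Gamma e^+. \tag{12}$$

The entries of $\rho^\pm$ and $J^\pm$ are at most $C\ell$, so (9) gives $\|e^\pm\|_\infty\le C\ell$. With (4), this yields $\|\Delta\rho^+\|_2^2\le C\mathcal E$. Consequently,

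$$\|y\|_\infty\le CH\ell,\qquad \|y\|_1\le CH\ell N,\qquad \|\Delta y\|_2^2\le CH^2\mathcal E. \tag{13}$$

*Step 2: The interaction functional.* Let $Q=\langle\rho^-,y\rangle$, so that $|Q|\le CH\ell^2N$. By (9),

$$\Delta Q=\langle\rho^-,\Delta y\rangle-\langle LJ^-,y\rangle-\langle LJ^-,\Delta y\rangle+\langle e^-,y(k+1)\rangle .$$

Using (12), the disjoint supports and $L^\top=2L_s-L$, we obtain

$$\langle\rho^-,\Delta y\rangle=(\mathbf 1^\top\rho^-)(\pi^\top J^+)+\langle\rho^-,\Gamma e^+\rangle,$$

$$-\langle LJ^-,y\rangle=-(\mathbf 1^\top\rho^+)(\pi^\top J^-)-2\langle J^-,L_sy\rangle .$$

By (4), (13) and $\|\Gamma\|_1\le CH$, each of $\langle\rho^-,\Gamma e^+\rangle$, $\langle LJ^-,\Delta y\rangle$ and $\langle e^-,y(k+1)\rangle$ has absolute value at most $CH\mathcal E$. Cauchy–Schwarz for the positive semidefinite matrix $L_s$ now gives

$$|\Delta Q-A|\le2\sqrt{\mathcal E\,\mathcal D(y)}+CH\mathcal E, \tag{14}$$

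where

$$A=(\mathbf 1^\top\rho^-)(\pi^\top J^+)-(\mathbf 1^\top\rho^+)(\pi^\top J^-).$$

*Step 3: The kink fixes the sign of $A$.* If $\chi=1$, then (8) gives $J^+\ge(s+\beta)t^+$ and $J^-\le(s-\beta)t^-$. If $\chi=-1$, the same holds with the superscripts exchanged. In both cases, (11) yields

$$\chi A\ge\Big[(1-\tfrac\beta3)(s+\beta)-(1+\tfrac\beta3)(s-\beta)\Big]\frac{(c^\top t^+)(c^\top t^-)}{\mathbf 1^\top c}\ge\frac{\beta\ell^2}{\kappa}\,\frac{n^+n^-}{n}. \tag{15}$$

Here the bracket equals $2\beta-2s\beta/3$, which is at least $\beta$.

*Step 4: Control of $\mathcal D(y)$.* Let $Y=\sum_ic_iy_i^2$, so that $0\le Y\le CH^2\ell^2N$. Put $\zeta_i=c_iJ_i^+-s\rho_i^+$. This vanishes when $t_i^+=0$, and $|\zeta_i|\le C\beta\ell$ by (8) and (11). From (12) and $c^\top y=0$, we have $\langle y,\rho^+\rangle=\mathcal D(y)$ and

$$\Delta Y=-2s\,\mathcal D(y)-2\langle y,\zeta\rangle+2\sum_ic_iy_i(\Gamma e^+)_i+\sum_ic_i(\Delta y_i)^2 .$$

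Since $2s\ge1$, the bounds (13) imply

$$\mathcal D(y)\le-\Delta Y+CH\beta\ell^2N+CH^2\mathcal E. \tag{16}$$

*Step 5: Summation.* For $\theta\in(0,1]$ we have $2\sqrt{\mathcal E\mathcal D(y)}\le\theta\mathcal D(y)/H+H\mathcal E/\theta$. Combining this with (14)–(16) gives

$$\frac{\beta\ell^2}{\kappa}\,\frac{n^+n^-}{n}\le\chi\Delta Q-\frac\theta H\Delta Y+C_0\theta\beta\ell^2N+\frac{C_0H}\theta\mathcal E,$$

where $C_0\ge1$ depends only on $\kappa$. Take $\theta=\delta/(\kappa C_0)$ and sum over $k<T$. The bounds on $Q$ and $Y$ give (10).

For $N=N^-$, exchange the superscripts throughout. This replaces $A$ by $-A$, so the same argument applies with $-\chi$ in (15) and in Step 5. ■

### C. RATE OF CONVERGENCE

*Theorem 1 (Acceleration):* Let Assumptions 1–3 hold and let $g$ be given by (6). Suppose that $K4^{-\nu}\le\beta_\nu/2$ for all $\nu\ge\nu_0$, where $\nu_0\ge1$ is an integer. For every integer $m\ge1$ and all $k\ge0$,

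$$\overline F(k)\le2^{-\lfloor k/T\rfloor}\,\overline F(0)+Cn16^{-m},\qquad T=\Big\lceil CH\Big(\frac1{\beta_m}+\frac{16^{\nu_0}}{\beta_{\nu_0}}\Big)\Big\rceil . \tag{17}$$

*Proof:* Write $\Lambda=1/\beta_m+16^{\nu_0}/\beta_{\nu_0}$ and $d_i=|p_i-\psi|\le1$. For $\nu=1,\dots,m$, consider the upper and lower *shells* $\psi\pm[4^{-\nu},4^{1-\nu}]$. Each has length $3\cdot4^{-\nu}$, so it contains a band of level $\max\{\nu,\nu_0\}$. Fix one such band in each shell. Lemma 4 applies to it, and its parameters satisfy

$$\ell\le4^{-\nu},\qquad 16^{-\nu}/(\beta\ell^2)\le4\Lambda. \tag{18}$$

Use $N=N^+$ in upper shells and $N=N^-$ in lower shells. Let $\sum_{\rm sh}$ denote the sum over all $2m$ shells, and put

$$S=\sum_{\rm sh}16^{-\nu}\,n^+n^-/n .$$

*Step 1: Upper bound on the time sum of $S$.* An agent counted by $N$ lies on the same side of $\psi$ as the shell and has $d_i\ge4^{-\nu}$. Summing a geometric series gives

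$$\sum_{\rm sh}16^{-\nu}N(k)\le2V(k). \tag{19}$$

The half-bands have disjoint interiors. Along any link $(i,j)$, the absolute increments of all the vectors $J^\pm$ therefore add up to at most $|\varphi_i-\varphi_j|$. Hence

$$\sum_{\rm sh}\big(\mathcal D(J^+)+\mathcal D(J^-)\big)\le\mathcal D(\varphi).$$

Next use the first bound in (7) for upper shells and the second for lower shells:

$$\sum_{\rm sh}\sum_{k\ge0}\ell\big(\|e^+\|_1+\|e^-\|_1\big)\le4\kappa\sum_id_i(0)\sum_{\nu:\,4^{-\nu}\le d_i(0)}4^{-\nu}\le CV(0).$$

With Lemma 2-iv), these bounds give $\sum_{\rm sh}\sum_k\mathcal E\le CV(0)$. This constant does not depend on $m$.

Multiply (10) by $16^{-\nu}$ and add over the shells. By (18), (19) and $V(T)\le\kappa V(0)$, for every $T\ge1$,

$$\sum_{k<T}S(k)\le2\delta\sum_{k<T}V(k)+\frac{CH\Lambda}{\delta}V(0). \tag{20}$$

*Step 2: $S$ controls $V$.* We claim that, at every time,

$$V\le C_1(S+n16^{-m}), \tag{21}$$

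where $C_1\ge1$ depends only on $\kappa$.

By symmetry, suppose that at least $n/2$ agents have $p_i\ge\psi$. Let

$$V_-=\sum_i(\psi-p_i)_+^2,\qquad \mu=\frac2n\sum_i(p_i-\psi)_+ .$$

At least $n/2$ agents have $p_i\le\psi+\mu$. Feasibility and (2) give $\sum_i(p_i-\psi)_+\le\kappa\sum_i(\psi-p_i)_+$, so $n\mu^2\le4\kappa^2V_-$.

Call agent $i$ *visible* if $d_i\ge4^{1-m}$ and either $p_i<\psi$ or $d_i\ge16\mu$. For such an agent, choose $\nu\in\{1,\dots,m\}$ with $4^{1-\nu}\le d_i<4^{2-\nu}$. The agent lies at or beyond the outer end of shell $\nu$ on its side of $\psi$.

At least $n/2$ agents lie on the opposite side of that shell. For a lower shell, take those with price at least $\psi$. For an upper shell, take those with price at most $\psi+\mu$, noting that $\mu\le d_i/16<4^{-\nu}$. Thus agent $i$ contributes at least $16^{-\nu}/2\ge d_i^2/512$ to $S$.

Put $B=512S+n16^{1-m}$. It bounds the sum of $d_i^2$ over the agents that are visible or have $d_i<4^{1-m}$. Every other agent has $p_i>\psi$ and $d_i<16\mu$. Therefore $V_-\le B$ and

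$$V\le B+256n\mu^2\le(1+1024\kappa^2)B,$$

which proves (21).

*Step 3: Contraction.* Take $\delta=1/(4C_1)$ in (20) and use (21). By Lemma 2-iii),

$$T\,\overline F(T)\le\sum_{k<T}\overline F(k)\le C_2H\Lambda\,\overline F(0)+C_2Tn16^{-m},$$

where $C_2$ depends only on $\kappa$. For $T=\lceil2C_2H\Lambda\rceil$, this gives $\overline F(T)\le\overline F(0)/2+C_2n16^{-m}$. Assumption 3 holds at every later time by Lemma 2-i), so iterating proves (17). ■

*Corollary 1:* Let Assumptions 1–3 hold and $0<\varepsilon\le1/2$.

i) Let $m=\lceil\log_4(C/\varepsilon)\rceil$ with $C$ large enough. Set $\beta_\nu=\frac14(2^{-\nu}+1/m)$ for $\nu\le m$ and $\beta_\nu=\frac142^{-\nu}$ for $\nu>m$. Then $x(k)$ has accuracy $\varepsilon$ for all

$$k\ge CH\log(1/\varepsilon)\big(\log(1/\varepsilon)+K^5\big). \tag{22}$$

For fixed $\kappa$ and $K$, the right-hand side is $O(\sigma^{-1}\log n\,\log^2(1/\varepsilon))$.

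ii) Fix $\alpha\in(0,1]$ and set $\beta_\nu=\frac\alpha4\nu^{-1-\alpha}$. This single map reaches every accuracy $\varepsilon$ in $O(H\log^{2+\alpha}(1/\varepsilon))$ iterations, with a constant depending only on $\kappa$, $K$ and $\alpha$.

*Proof:* Both sequences are nonincreasing with sum at most $1/2$. In i), take the least $\nu_0\ge1$ with $2^{\nu_0}\ge8K$. Then $\Lambda\le4m+4\cdot32^{\nu_0}\le C(m+K^5)$. In ii), $\nu_0$ depends only on $K$ and $\alpha$, and $1/\beta_m=4m^{1+\alpha}/\alpha$ for the same choice of $m$. In both cases, apply (17) with $\overline F(0)\le\kappa n/2$, and bound $H$ by (5). ■

### D. DISCUSSIONS

*Remark 1:* The proof uses only bands of level at most $\max\{m,\nu_0\}$, and Lemma 3 remains valid for them if all finer terms are deleted. For fixed $\kappa$ and $K$, a piecewise linear map with $O(\log(1/\varepsilon))$ terms therefore suffices. Its definition does not involve $n$, $\sigma$ or $\psi$.

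*Remark 2:* The dependence on $K$ cannot be dropped. If $f_i'(x)=g^{-1}(x/2)$, then $f_i'$ has difference quotients in $[1/3,1]$ and (3) becomes linear, so it is slow on the cycle by Theorem 3-i). Smooth approximations of these costs reproduce this behavior over any finite horizon.

## IV. LIMITS OF LINK NONLINEARITIES

In this section $f_i(x_i)=x_i^2/2$, so that $p=x$, $\kappa=1$ and $K=0$.

### A. A LOWER BOUND ON EVERY NETWORK

*Theorem 2:* Let Assumption 2 hold and $\varepsilon\le1/(3n)$. Let $g$ be any map with $g(0)=0$ and $0\le g(p)/p\le3$ for $p\ne0$. For $b=0$, there is an initial state satisfying Assumption 3 such that no iterate with $k\le1/(384\sigma)$ has accuracy $\varepsilon$.

*Proof:* Put $h=\|L^\dagger\|_1$, and choose a standard basis vector $u$ with $\|L^\dagger u\|_1=h$. Let $x(0)=u-\mathbf 1/n$.

Write $\varphi_i=s_ix_i$ with $s_i\in[0,3]$. The matrix $I-L\operatorname{diag}(s)$ is nonnegative and column stochastic, so $\|x(k)\|_1\le2$. It follows that $\|L^\dagger\Delta x\|_1=\|(I-E)\varphi\|_1\le12$, and hence

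$$h\|x(k)\|_1\ge\|L^\dagger x(k)\|_1\ge h-12k .$$

For $k\le h/24$, this gives $\|x(k)\|_1\ge1/2$ and $\overline F(k)\ge1/(8n)>n\varepsilon^2$. Finally, $h\ge1/(16\sigma)$ by (5). ■

Thus, for $\varepsilon\le1/(3n)$, the best map in this class has worst-case convergence time between $\Omega(\sigma^{-1})$ and $O(\sigma^{-1}\log n\,\log^2(1/\varepsilon))$.

For comparison, (4) shows that the linear map $g(p)=p$ satisfies

$$\overline F(k+1)\le(1-\lambda_2)\overline F(k). \tag{23}$$

With symmetric weights, $\sigma=\lambda_2$. In that case no map covered by Theorem 2 improves the worst-case time of the linear one by more than a factor $O(\log(1/\varepsilon))$.

### B. THE OPTIMAL RATE ON THE DIRECTED CYCLE

Let $n\ge3$ and $L=(I-P)/3$, where $(Px)_i=x_{i-1}$ with indices modulo $n$. Multiplication by $L$ verifies that

$$L^\dagger=3\sum_{r=0}^{n-1}\frac{n-1-2r}{2n}P^r .$$

Hence $H\le3n/2$, while $\lambda_2=(1-\cos(2\pi/n))/3$ is of order $n^{-2}$.

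*Definition 3:* The *halving time* $\mathcal T(g,\varepsilon)$ is the least $T$ such that $\overline F(T)\le\overline F(0)/2$ for all $b$ and $x(0)$ satisfying Assumption 3 and $\overline F(0)\ge n\varepsilon^2$. It is infinite if no such $T$ exists.

*Theorem 3:* On the directed cycle, let $0<\varepsilon\le1/16$.

i) With linear links $\varphi(k)=s_kx(k)$ and any real gains $s_k$, the worst-case time to accuracy $\varepsilon$ is $\Omega(n^2\log(1/\varepsilon))$.

ii) With absolute constants,

$$\min_{g\text{ order-preserving}}\mathcal T(g,\varepsilon)=\Theta\big(\min\{n\log(1/\varepsilon),\,n^2\}\big). \tag{24}$$

*Proof:* Let $\omega=\exp(2\pi\sqrt{-1}/n)$ and $\widehat x=\frac1n\sum_i\omega^ix_i$. Parseval's identity gives $\overline F\ge n|\widehat x|^2$. Equality holds when $x_i$ is a constant plus a multiple of $\cos(2\pi i/n)$. For every real $a$,

$$|1-a+a\omega|^2=1-4a(1-a)\sin^2(\pi/n)\ge\cos^2(\pi/n). \tag{25}$$

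i) Start from $x_i(0)=\frac12\cos(2\pi i/n)$. Each step multiplies $\widehat x$ by $1-a+a\omega$ with $a=s_k/3$. Thus $\overline F(k)\ge\frac n{16}\cos^{2k}(\pi/n)$, which proves the claim.

ii) The upper bound $O(n^2)$ follows from (23). For the other upper bound, take the weights of Corollary 1-i), with $m=O(\log(1/\varepsilon))$ large enough that the last term of (17) is at most $n\varepsilon^2/4$. Then $2T=O(nm)$ iterations halve the residual.

For the lower bound, let $G=g/3$ and $\gamma=1/\ln(1/(4\varepsilon))$. We first find an interval $\mathcal I\subseteq[0,1]$ of length $w\ge4\varepsilon$ on which $G$ is within $\gamma w$ of its chord.

Start with $[0,1]$. Suppose that $G$ deviates from the chord of the current interval, at some point, by more than $\gamma$ times the length of that interval. Split the interval at this point. Keep the left part if $G$ is above the chord, and the right part otherwise. If the retained part has relative length $\lambda$, the chord slope increases by more than $\gamma/\lambda$.

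All chord slopes lie in $[0,1]$. The process therefore stops, and the relative lengths satisfy $\sum_t1/\lambda_t\le1/\gamma$. The final interval has length

$$w=\prod_t\lambda_t\ge\exp\Big(-\sum_t1/\lambda_t\Big)\ge e^{-1/\gamma}=4\varepsilon .$$

Let $\psi$ be the midpoint of $\mathcal I$, and take $b=n\psi$ and $x_i(0)=\psi+\frac w2\cos(2\pi i/n)$. Then $|\widehat x(0)|=w/4$ and $\overline F(0)\ge n\varepsilon^2$. By Lemma 2-i), all states remain in $\mathcal I$. Split $G$ into its chord and the remainder, and use (25) and $|1-\omega|\le2\pi/n$:

$$|\widehat x(k+1)|\ge\cos(\pi/n)\,|\widehat x(k)|-2\pi\gamma w/n .$$

Consequently,

$$\frac{|\widehat x(k)|}{|\widehat x(0)|}\ge1-\frac{\pi^2k}{2n^2}-\frac{8\pi\gamma k}{n}.$$

For $k\le\min\{n^2/(4\pi^2),\,n/(64\pi\gamma)\}$, this ratio is at least $3/4$, so $\overline F(k)\ge\frac9{16}\overline F(0)$. Since $1/\gamma\ge\frac12\ln(1/\varepsilon)$, (24) follows. ■

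As $\varepsilon\to0$ with $n$ fixed, (24) returns to order $n^2$, as linearization arguments such as [7] would suggest. This happens only when $\varepsilon$ is exponentially small in $n$.

## V. APPLICATIONS

### A. CPU SCHEDULING OVER A DIRECTED RING

The scheduling model of [1] has quadratic costs, and it is simulated there on a directed cycle. Without box constraints, $K=0$ and $\kappa$ is the ratio of the largest to the smallest server capacity. For bounded $\kappa$, Corollary 1 gives $O(n\log^2(1/\varepsilon))$ iterations. Linear links need $\Omega(n^2\log(1/\varepsilon))$ even for identical servers.

Adding the smooth logarithmic penalties of [1] preserves Assumption 1 after rescaling. The constants $\kappa$ and $K$ then depend on the penalty parameters.

### B. A DIRECTED TORUS

Let $P$ be the walk on the $N\times N$ torus that moves right with probability $1/\sqrt2$ and up otherwise. By [11, Thm. 2.5], the smallest nonzero singular value of $I-P$ is of order $N^{-4/3}$. For $L=(I-P)/3$ and fixed $\kappa,K$, Corollary 1 gives $O(N^{4/3}\log N\,\log^2(1/\varepsilon))$ iterations.

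With identical quadratic costs, states that depend on one coordinate evolve as on a directed $N$-cycle. Linear links therefore need $\Omega(N^2\log(1/\varepsilon))$ iterations by Theorem 3-i).

### C. HETEROGENEOUS TIME-VARYING DELAYS

Suppose that clocks are synchronized and that link delays are arbitrary, with a known bound $\overline\tau$. The double time-scale scheme of [1, Sec. IV-A] updates once every $\overline\tau+1$ steps and reproduces the iterates of (3). Feasibility and descent are unchanged, and the time bounds of Theorem 1 and Corollary 1 are multiplied by $\overline\tau+1$.

## VI. CONCLUSION

On a fixed balanced digraph and for the smooth strongly convex costs considered here, a static link nonlinearity lets the memoryless, anytime-feasible Laplacian-gradient protocol converge at the singular-value gap, up to logarithmic factors. No sign-preserving map of normalized gain improves this dependence on the network at accuracies $\varepsilon\le1/(3n)$. On the directed cycle, the optimal halving time among order-preserving maps is determined within constants.

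Three questions remain open. Theorem 3 concerns a single halving, so it does not show that the total time $n\log^2(1/\varepsilon)$ is optimal. We also do not know whether $H$ can be replaced by $1/\sigma$ in Theorem 1. Finally, the interaction estimate uses a fixed Laplacian and does not cover switching networks.

## REFERENCES

[1] M. Doostmohammadian, A. Aghasi, A. I. Rikos, A. Grammenos, E. Kalyvianaki, C. N. Hadjicostis, K. H. Johansson, and T. Charalambous, "Distributed anytime-feasible resource allocation subject to heterogeneous time-varying delays," *IEEE Open J. Control Syst.*, vol. 1, pp. 255–267, 2022.

[2] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *J. Optim. Theory Appl.*, vol. 129, no. 3, pp. 469–488, 2006.

[3] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Trans. Control Netw. Syst.*, vol. 2, no. 3, pp. 226–237, 2015.

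[4] T. T. Doan and A. Olshevsky, "Distributed resource allocation on dynamic networks in quadratic time," *Syst. Control Lett.*, vol. 99, pp. 57–63, 2017.

[5] M. Doostmohammadian and A. Aghasi, "Accelerated distributed allocation," arXiv:2401.15598, 2024.

[6] H. Kao and V. Subramanian, "Nonlinear consensus for distributed optimization," arXiv:2303.06792, 2023.

[7] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[8] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186, 2014.

[9] M. Doostmohammadian and S. Pequito, "Adding heavy-ball momentum to distributed constrained optimization for energy resource management subject to time-delays and quantization," arXiv:2610.24421, 2026.

[10] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, no. 3, pp. 726–752, 2000.

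[11] S. Chatterjee, "Spectral gap of nonreversible Markov chains," arXiv:2310.10876, 2023.

[12] P. D. Lax, "Hyperbolic systems of conservation laws II," *Commun. Pure Appl. Math.*, vol. 10, pp. 537–566, 1957.

[13] M. G. Crandall and A. Majda, "Monotone difference approximations for scalar conservation laws," *Math. Comp.*, vol. 34, pp. 1–21, 1980.

[14] L. Tartar, "Compensated compactness and applications to partial differential equations," in *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium*, vol. IV. Pitman, 1979, pp. 136–212.

[15] F. Golse and B. Perthame, "Optimal regularizing effect for scalar conservation laws," *Rev. Mat. Iberoam.*, vol. 29, no. 4, pp. 1477–1504, 2013.

[16] P. C. Allaart and K. Kawamura, "The Takagi function: A survey," *Real Anal. Exchange*, vol. 37, no. 1, pp. 1–54, 2011.

[17] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, "Affine approximation of Lipschitz functions and nonlinear quotients," *Geom. Funct. Anal.*, vol. 9, pp. 1092–1127, 1999.
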